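# Weakly nonlinear P-matrix complementarity problems need not have a linear P-matrix extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weakly nonlinear complementarity problem (WNCP) with a piecewise affine nonlinearity becomes a linear complementarity problem when auxiliary variables are adjoined. We ask whether the enlarged matrix can be chosen to be a P-matrix whenever every affine piece of the WNCP has a P-matrix. The extension must be exact for all right-hand sides and must keep the original complementary pairs. The answer is negative. We construct a WNCP in 44 variables, with five pieces and a nonlinearity depending on two linear forms, for which no number of auxiliary variables suffices. The answer is positive for one linear form, and for two linear forms when the pieces are at most four sectors of angle less than $\pi$. It is also positive under the convergence condition of Luo, Wang and Liu in the maximum norm.

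**MSC:** 90C33; 15B48; 65K15

**Keywords:** weakly nonlinear complementarity problems; P-matrix; piecewise affine map; linear extension; winding number

## 1 Introduction

Given $A\in R^{n\times n}$, a Lipschitz continuous map $\Psi:R^n\to R^n$ and $c\in R^n$, the weakly nonlinear complementarity problem asks for $z\in R^n$ with

$$z\ge0,\qquad F(z)+c\ge0,\qquad z^T(F(z)+c)=0,\qquad\text{where } F(z)=Az+\Psi(z).\tag{1}$$

For $\Psi=0$ this is the linear complementarity problem $\mathrm{LCP}(A,c)$.

Bai [2] introduced modulus-based matrix splitting methods for the LCP, and Zheng and Yin [3] accelerated them with a second splitting. Luo, Wang and Liu [1] carried the accelerated method over to (1) with a P-matrix $A$. Their fixed point equation contains two nonlinearities, the modulus and $\Psi$. A piecewise affine $\Psi$ can itself be written with moduli, so that (1) becomes a larger LCP. This suggests a question: *is the piecewise affine P-matrix WNCP anything more than a P-matrix LCP with some variables hidden?*

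The conversion of piecewise affine systems into LCPs goes back to Eaves and Lemke [4] and van Bokhoven [5]; see [6] for recent formulations. The closest work is that of Griewank, Bernt, Radons and Streubel [7], who relate the P-property of the LCP obtained from a *given* representation to the solvability of the system. Borzechowski et al. [8] reduce the vertical P-matrix LCP to the ordinary one. An analogous question for Euclidean Lipschitz bounds, with approximation in place of equality, has a positive answer [9, 10]. We know of no earlier result showing that the P-property can be lost in *every* representation.

In this paper we prove that this happens. We also show that our example is minimal in the number of linear forms on which $\Psi$ depends and in the number of its sectors. Section 2 contains definitions and three lemmas. Section 3 constructs the example. Section 4 proves that it has no P-matrix extension and gives conditions under which such an extension exists.

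## 2 Preliminaries

We write $e$ for a vector of ones, $e_j$ for the $j$th unit vector and $x_+$ for $\max\{x,0\}$. For index sets $\alpha,\beta$, the corresponding submatrix of $M$ is $M_{\alpha\beta}$, and $M_\alpha=M_{\alpha\alpha}$. An empty determinant equals $1$. For row vectors $u,v$ of length two, $u\wedge v=u_1v_2-u_2v_1$.

**Definition 1** A square matrix $M$ is a *P-matrix* if all its principal minors are positive.

Two equivalent conditions are standard [11, Section 3.3]. One is that every $x\ne0$ has an index $i$ with $x_i(Mx)_i>0$. The other is that $\mathrm{LCP}(M,q)$ has exactly one solution for every $q$.

**Definition 2** A map on $R^k$ is *piecewise affine* if $R^k$ is a finite union of closed polyhedra with nonempty interior, on each of which the map is affine. The matrices of these affine pieces are its *slopes*. We call $F$ *piecewise P* if it is piecewise affine and all its slopes are P-matrices.

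**Definition 3** A pair $\hat A\in R^{(n+r)\times(n+r)}$, $\hat q\in R^{n+r}$ is a *linear extension* of $F$ if the following holds for every $c\in R^n$: a vector $z$ solves (1) if and only if $(z,y)$ solves $\mathrm{LCP}(\hat A,\hat q+(c,0))$ for some $y\in R^r$. It is a *P-extension* if $\hat A$ is a P-matrix.

**Lemma 4** [12] *A real-valued piecewise affine function on $R^k$ is a maximum of finitely many minima of its own affine pieces.*

**Lemma 5** *If $F$ is piecewise P, then* (1) *has exactly one solution for every $c$. This solution is a piecewise affine, hence Lipschitz continuous, function of $c$.*

*Proof* Fujisawa and Kuh [13] proved that a piecewise affine map $R^n\to R^n$ is a homeomorphism if all leading principal minors of all its slopes are positive. The solutions of (1) are the vectors $x_+$ with $F(x_+)+x-x_+=-c$. Each slope of the left-hand side has the form $JD+I-D$, where $J$ is a slope of $F$ and $D$ is diagonal with entries $0$ or $1$. Its leading principal minors are principal minors of $J$, so the theorem applies. The inverse of a piecewise affine homeomorphism is piecewise affine. $\square$

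Suppose that $\{1,\dots,n\}$ is divided into blocks of consecutive indices. We call an index set *initial* if it meets each block in an initial segment, possibly empty. The corresponding principal minors are the *initial minors*. The next lemma lets us work with these minors alone. Its graded scaling is in the spirit of Fisher and Fuller [14].

**Lemma 6** *Let finitely many $n\times n$ matrices have positive initial minors. Then there is a nonsingular rational matrix $U$, block diagonal and upper triangular, with the following properties.*

(i) *$U^TMU$ is a P-matrix for each of the given matrices $M$.*

(ii) *For any $M\in R^{n\times n}$, if $U^TMU$ is a P-matrix, then the initial minors of $M$ are positive.*

*Proof* Number the positions within each block by $1,2,\dots$. In that block put $V_{ij}=\binom{j-1}{i-1}$ and $U_{ij}=\varepsilon^iV_{ij}$. By the Cauchy–Binet formula,

$$\det(U^TMU)_\alpha=\sum_{\beta,\beta'}\det U_{\beta\alpha}\,\det M_{\beta\beta'}\,\det U_{\beta'\alpha}.$$

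The factor $\det U_{\beta\alpha}$ vanishes unless $\beta$ and $\alpha$ have equally many elements in every block. In that case it equals $\varepsilon^{w(\beta)}\det V_{\beta\alpha}$, where $w(\beta)$ is the sum of the positions in $\beta$. Among these sets, $w$ is minimized only by the initial one, say $\beta_0$.

The polynomials $\binom t0,\dots,\binom t{k-1}$ form a basis of the polynomials of degree less than $k$. Their values at $k$ distinct points therefore form a nonsingular matrix, so $\det V_{\beta_0\alpha}\ne0$. Thus

$$\det(U^TMU)_\alpha=\varepsilon^{2w(\beta_0)}\big((\det V_{\beta_0\alpha})^2\det M_{\beta_0}+O(\varepsilon)\big),$$

which gives (i) for small rational $\varepsilon>0$.

If $\alpha$ is initial, the columns of $U$ indexed by $\alpha$ vanish outside $\alpha$. Then $(U^TMU)_\alpha=U_\alpha^TM_\alpha U_\alpha$, which gives (ii). $\square$

## 3 Construction

The nonlinearity of our example is the map $\psi:R^2\to R^3$ given by

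$$\psi(\xi)=\begin{pmatrix}3\max\{0,\min\{\xi_1,\xi_2\}\}\\ \min\{\xi_1,0\}-\min\{\xi_2,0\}\\ \min\{\xi_1,0\}+\min\{\xi_2,0\}\end{pmatrix}.\tag{2}$$

We denote the rows of a matrix $Z\in R^{3\times2}$ by $\zeta_1,\zeta_2,\zeta_3$. The map $\psi$ is linear on five sectors, listed here counterclockwise.

| Slope | Sector | $\zeta_1$ | $\zeta_2$ | $\zeta_3$ |
|---|---|---|---|---|
| $Z_1$ | $0\le\xi_2\le\xi_1$ | $(0,3)$ | $(0,0)$ | $(0,0)$ |
| $Z_2$ | $0\le\xi_1\le\xi_2$ | $(3,0)$ | $(0,0)$ | $(0,0)$ |
| $Z_3$ | $\xi_1\le0\le\xi_2$ | $(0,0)$ | $(1,0)$ | $(1,0)$ |
| $Z_4$ | $\xi_1,\xi_2\le0$ | $(0,0)$ | $(1,-1)$ | $(1,1)$ |
| $Z_5$ | $\xi_2\le0\le\xi_1$ | $(0,0)$ | $(0,-1)$ | $(0,1)$ |

The first row travels once around a triangle containing $(1,1)$. We now give five determinants that are positive at all the slopes but cannot all be positive when $\zeta_1=(1,1)$. Put $\delta=1/36$ and

$$\Delta_i(Z)=\det(c_i\ \ d_i)\,\big[(\zeta_1+a_i)\wedge(\zeta_3+t_i\zeta_2+b_i)\big],$$

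with the following data. The last column is obtained by substitution.

| $i$ | $a_i$ | $b_i/\delta$ | $t_i$ | $c_i$ | $d_i$ | $\Delta_i(Z_j)/\delta$ for $j=1,\dots,5$ |
|---|---|---|---|---|---|---|
| 1 | $(1,0)$ | $(0,1)$ | $1$ | $e_1$ | $e_2$ | $1,4,1,1,1$ |
| 2 | $(-4,0)$ | $(0,-1)$ | $1$ | $-e_1$ | $-e_2$ | $4,1,4,4,4$ |
| 3 | $(0,1)$ | $(1,0)$ | $-1$ | $e_2$ | $e_1$ | $4,1,1,1,1$ |
| 4 | $(0,-4)$ | $(-1,0)$ | $-1$ | $-e_2$ | $-e_1$ | $1,4,4,4,4$ |
| 5 | $(1,-3)$ | $(-15,12)$ | $0$ | $e_1$ | $e_2$ | $12,3,75,111,3$ |

For $Y\in R^{2\times2}$ and $Z\in R^{3\times2}$, define the $5\times5$ matrices

$$T_i=\begin{pmatrix}I_2&-c_i&0&-d_i\\ a_i&0&0&0\\ 0&0&1&0\\ b_i&0&-t_i&0\end{pmatrix},\qquad S(Y,Z)=\begin{pmatrix}Y&0\\ Z&0\end{pmatrix}.$$

**Lemma 7** *The following statements hold.*

(i) *$\det(T_i+S(Y,Z))=\Delta_i(Z)$ for all $Y$ and $Z$.*

(ii) *All leading principal minors of $T_i+S(0,Z_j)$ are positive for $1\le i,j\le5$.*

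(iii) *There is $\eta>0$ with the following property. If $Z$ has first row $(1,1)$, and $Z^1,\dots,Z^5$ differ from $Z$ by at most $\eta$ in each entry, then $\Delta_i(Z^i)\le0$ for some $i$.*

*Proof* For (i), add $t_i$ times the fourth row to the fifth and expand along the fourth column. The remaining $4\times4$ matrix has a zero lower right $2\times2$ block, and its determinant is $\Delta_i(Z)$.

For (ii), the leading minors are $1$, $1$, $(\zeta_1+a_i)c_i$, $(\zeta_1+a_i)c_i$ and $\Delta_i(Z_j)$. The number $(\zeta_1+a_i)c_i$ is always $1$ or $4$.

For (iii), put $u=\zeta_3+\zeta_2$ and $v=\zeta_3-\zeta_2$. Since $\zeta_1=(1,1)$, at $Z$ we have

$$\begin{aligned}\Delta_1&=-u_1+2u_2+2\delta,&\Delta_2&=-u_1-3u_2+3\delta,\\ \Delta_3&=2v_1-v_2+2\delta,&\Delta_4&=-3v_1-v_2+3\delta,\end{aligned}\tag{3}$$

and $\Delta_5=u_1+u_2+v_1+v_2-6\delta$. Hence

$$2\Delta_1+3\Delta_2+2\Delta_3+3\Delta_4+5\Delta_5=-4\delta.\tag{4}$$

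Let $\eta\le1$, and let $\mu\ge1$ be the largest modulus of an entry of $Z$. The implied constants below are absolute. Suppose that $\Delta_i(Z^i)>0$ for all $i$. Since $\Delta_i$ is a quadratic polynomial, $\Delta_i(Z)\ge-O(\eta\mu)$. Then (4) gives both $|\Delta_i(Z)|=O(\eta\mu)$ and $\delta=O(\eta\mu)$. Solving (3) for $u$ and $v$ gives $\mu=O(1+\eta\mu)$. For small $\eta$ we obtain $\mu=O(1)$ and then $\delta=O(\eta)$, a contradiction. $\square$

We next place all five determinants among the principal minors of one matrix.

**Algorithm 8**

*Step 1.* Form matrices $T^{(0)},\dots,T^{(32)}$ with $T^{(8i-8)}=T_i$. To pass from $T_i$ to $T_{i+1}$, first replace columns $5,4,3$ in turn by $e_5,e_4,e_3$. Then replace columns $1,\dots,5$ in turn by those of $T_{i+1}$. Write $T^{(l)}-T^{(l-1)}=r_lq_l^T$, where $q_l$ is the unit vector of the replaced column. Let $\mathsf R$ have columns $r_l$ and let $\mathsf Q$ have rows $q_l^T$.

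*Step 2.* Choose an integer $\kappa\ge4\|\mathsf R\|_\infty/\eta$. Write a vector of $R^{44}$ as $(x_0,x,y,g,h)$, with parts of lengths $1,5,32,3,3$, and set

$$M=\begin{pmatrix}1&0&e^T&0&0\\ 0&T^{(0)}&-\mathsf R&0&0\\ 0&\mathsf Q&I&0&0\\ \kappa e&0&\kappa ee^T&\Lambda&0\\ \kappa e&0&\kappa ee^T&0&\Lambda\end{pmatrix},\qquad \Lambda=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}.$$

Define $C\in R^{2\times44}$ by $C(x_0,x,y,g,h)=(x_1+e^Tg,\ x_2+e^Th)^T$. Let $B\in R^{44\times3}$ insert a vector into the positions $x_3,x_4,x_5$.

*Step 3.* Take as blocks $(x_0,\dots,x_5)$, $(y_1,\dots,y_{32})$ and six singletons. Apply Lemma 6 to the five matrices $M+BZ_jC$ to obtain $U$.

*Step 4.* Set

$$F(z)=U^TMUz+U^TB\,\psi\big(CU(z-e)\big),\tag{5}$$

and put $A=U^T(M+BZ_1C)U$ and $\Psi(z)=F(z)-Az$.

The variables $y$ select among the matrices $T_i$. The two copies of $\Lambda$ prevent a perturbation of the $y$-rows from disturbing this selection. Cyclic P-matrices of this kind are familiar from cycling examples for pivoting methods [15]. Part (i) of the next lemma justifies Step 3.

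**Lemma 9** *The following statements hold.*

(i) *Each matrix $M+BZ_jC$ has positive initial minors.*

(ii) *If $X\in R^{44\times2}$ and $M+XC$ has positive initial minors, then the row of $X$ in position $x_3$ is not $(1,1)$.*

*Proof* We first prove (i). The matrix $\Lambda$ is a P-matrix, since its principal minors are $1$ and $28$. Consider an initial set whose $y$-part is $\{y_1,\dots,y_l\}$.

If the set omits $x_0$, it omits all of $x$. The submatrix is then block triangular, and its diagonal blocks are $I$ and principal submatrices of $\Lambda$.

Otherwise the set contains exactly $x_0,\dots,x_k$ from the first block. Subtract $\kappa$ times row $x_0$ from the selected $g$- and $h$-rows. This splits off principal minors of $\Lambda$. In what remains, column $x_0$ is a unit vector, so we delete that row and column. Taking the Schur complement of the $y$-block leaves the leading minor of order $k$ of $T^{(l)}+S(0,Z_j)$.

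By Step 1, for some $p\ge2$ this last matrix is block lower triangular, with the leading $p\times p$ block of some $T_i+S(0,Z_j)$ and $I_{5-p}$ as diagonal blocks. Its leading minors are positive by Lemma 7(ii).

We turn to (ii). Denote the row blocks of $X$ by $X_0,X_x,X_y,X_g,X_h$. Let $\sigma_l$ be the sum of the first $l$ entries of $X_ye_1$. Use the initial sets consisting of $y_1,\dots,y_l$ and some of the $g$-indices. Taking the Schur complement of the $y$-block shows that

$$\Lambda+ue^T\ \text{ is a P-matrix},\qquad\text{where } u=X_ge_1-\kappa\sigma_le .$$

Its principal minors of orders one and two are $1+u_i$ and $1+u_i-2u_{i+1}$, with indices modulo $3$. Summing each family gives $|e^Tu|<3$. Comparison with $l=0$ yields $|\sigma_l|<2/\kappa$. The $h$-indices give the same bound for the second column of $X_y$. Consequently,

$$\text{every entry of }X_y\text{ has modulus less than }4/\kappa.\tag{6}$$

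Now use the initial set $\{x_0,\dots,x_5,y_1,\dots,y_l\}$ with $l=8i-8$. Column $x_0$ is again a unit vector. After deleting it and eliminating the $y$-block, the minor becomes

$$\det\big(T_i+S(Y^i,Z^i)\big)=\Delta_i(Z^i),\qquad\text{where }\begin{pmatrix}Y^i\\ Z^i\end{pmatrix}=X_x+\sum_{k\le l}r_k\,e_k^TX_y .$$

Thus $\Delta_i(Z^i)>0$ for all $i$. Let $Z$ consist of the last three rows of $X_x$. By (6) and the choice of $\kappa$, each $Z^i$ differs from $Z$ by at most $\eta$ in every entry. Lemma 7(iii) shows that the first row of $Z$ is not $(1,1)$. $\square$

## 4 Extension theorems

We begin with a necessary condition that does not involve the number of auxiliary variables.

**Theorem 10** *Let $F(z)=A_0z+\varphi(C_0(z-e))$, where $C_0\in R^{2\times n}$ has rank two and $\varphi:R^2\to R^n$ is piecewise affine and positively homogeneous. Let $b\in R^n$. Suppose that the closed polygon through the successive slopes of $b^T\varphi$ avoids a point $w$ and has nonzero winding number about it. If $F$ has a P-extension, then there is $X\in R^{n\times2}$ such that $A_0+XC_0$ is a P-matrix and $b^TX=w$.*

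*Proof* Let $(\hat A,\hat q)$ be a P-extension, partitioned according to $(z,y)$. Let $y(z)$ solve $\mathrm{LCP}(\hat A_{22},\hat A_{21}z+\hat q_2)$, and put

$$s(z)=y(z)-\big(\hat A_{21}z+\hat A_{22}y(z)+\hat q_2\big).$$

Then $s$ is piecewise affine by Lemma 5, and $y=s_+$. Every $z>0$ solves (1) with $c=-F(z)$, so Definition 3 gives

$$F(z)=\hat A_{11}z+\hat A_{12}y(z)+\hat q_1\qquad(z>0).\tag{7}$$

The rest of the proof has three parts.

(a) *A cube of P-matrices.* For a diagonal matrix $D$ with entries in $[0,1]$, put

$$J(D)=\hat A_{11}-\hat A_{12}D(I-D+\hat A_{22}D)^{-1}\hat A_{21}.$$

The inverse exists because $\det(I-D+\hat A_{22}D)$ is a convex combination of principal minors of $\hat A_{22}$.

Given $u\ne0$, let $t=-(I-D+\hat A_{22}D)^{-1}\hat A_{21}u$. Then $\hat A$ maps $(u,Dt)$ to $(J(D)u,(D-I)t)$. Since $(Dt)_i((D-I)t)_i\le0$ for all $i$, some product $u_i(J(D)u)_i$ is positive. Hence $J(D)$ is a P-matrix.

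Say that $D$ *fits* $z$ if $Ds(z)=s(z)_+$. The matrices that fit a given point form a face of the cube. If $D$ fits two positive vectors $z$ and $z'$, subtracting their defining equations and using (7) gives

$$F(z)-F(z')=J(D)(z-z').\tag{8}$$

(b) *A face on which $J(D)$ agrees with $A_0$ on $\ker C_0$.* Let $\mathcal L=\{z>0:C_0(z-e)=0\}$. Choose $z^0\in\mathcal L$ so that $s(z^0)$ has as many nonzero components as possible. By continuity, the sign pattern of $s$ is constant near $z^0$ in $\mathcal L$.

Let $\mathcal D$ be the face of matrices fitting $z^0$. Each $D\in\mathcal D$ fits all nearby points of $\mathcal L$, so by (8) the matrix $J(D)-A_0$ vanishes on $\ker C_0$. With a right inverse $C_0^+$ of $C_0$, we can therefore write

$$J(D)=A_0+X(D)C_0,\qquad X(D)=(J(D)-A_0)C_0^+\qquad(D\in\mathcal D).$$

It remains to show that the continuous map $\theta(D)=b^TX(D)$ takes the value $w$ on $\mathcal D$.

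(c) *The winding number.* Consider the points $z(\xi)=z^0+C_0^+\xi$ for $\xi$ in a small disc about $0$. They are positive. The nonzero components of $s(z^0)$ keep their signs there, so any $D$ fitting $z(\xi)$ lies in $\mathcal D$. For such $D$, equation (8) gives

$$\theta(D)\,\xi=b^T\varphi(\xi).\tag{9}$$

Since $s$ is piecewise affine, we may shrink the disc and cut it along finitely many rays so that, on each open sector, $\varphi$ is linear and $s(z(\xi))$ has a constant sign pattern. Number these sectors cyclically, and choose $D_j$ fitting the points of the $j$th one. By (9), $\theta(D_j)$ is the slope of $b^T\varphi$ on that sector.

Let $\xi^j\ne0$ lie on the ray between sectors $j$ and $j+1$. By continuity, both $D_j$ and $D_{j+1}$ fit $z(\xi^j)$, and hence so does every matrix on the segment joining them. By (9), $\theta$ maps this segment into the line $\{p:p\,\xi^j=b^T\varphi(\xi^j)\}$. A path in a line is homotopic, within its own image and with fixed endpoints, to the straight path between its endpoints.

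Suppose that $\theta$ omits $w$. Then the image under $\theta$ of the closed polygon $D_1,D_2,\dots,D_1$ is homotopic in $R^2\setminus\{w\}$ to the polygon of slopes of $b^T\varphi$. Its winding number about $w$ is therefore nonzero. But $\mathcal D$ is convex, so this image is contractible in $R^2\setminus\{w\}$. This contradiction proves the theorem. $\square$

**Theorem 11** *Let $F(z)=Az+\Psi(z)$ be the map on $R^{44}$ produced by Algorithm* 8. *Then the following statements hold.*

(i) *$A$ is a P-matrix, and $F$ is piecewise P with five pieces and rational data. The map $\Psi$ has three nonzero components and depends on two linear forms.*

(ii) *Problem* (1) *has exactly one solution for every $c$, and this solution is Lipschitz continuous in $c$.*

(iii) *$F$ has no P-extension of any order.*

*Proof* The slopes of $F$ are the matrices $U^T(M+BZ_jC)U$. They are P-matrices by Lemmas 9(i) and 6(i), and $A$ is one of them. The map $\Psi$ depends only on $CUz$ and takes values in the range of $U^TB$. Since $x_3,x_4,x_5$ are last in their block and $U^T$ is lower triangular, $U^TB$ has only three nonzero rows. This proves (i), and (ii) follows from Lemma 5.

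For (iii), apply Theorem 10 to (5) with $A_0=U^TMU$, $C_0=CU$, $\varphi=U^TB\psi$ and $b=U^{-1}Be_1$. Then $b^T\varphi$ is the first component of $\psi$. Its slopes traverse the triangle $(0,3),(3,0),(0,0)$ once, so we may take $w=(1,1)$.

A P-extension would thus give $X$ such that $A_0+XC_0$ is a P-matrix and $b^TX=(1,1)$. Write $X=U^TX'$. Then $U^T(M+X'C)U$ is a P-matrix, and row $x_3$ of $X'$ is $(1,1)$. By Lemma 6(ii), $M+X'C$ has positive initial minors. This contradicts Lemma 9(ii). $\square$

To state the positive results, we recall the convergence condition of [1, Theorem 6]. Let $A=M_1-N_1=M_2-N_2$, where $M_1$ is a P-matrix. Let $\Omega$ be positive diagonal, put $K=(M_1+\Omega)^{-1}$, and let $L$ be a Lipschitz constant of $\Psi$. The condition is

$$2\|KN_1\|+2\|KN_2\|+2L\|K\|+\|K(\Omega-M_1)\|<1.\tag{10}$$

**Theorem 12** *Let $\Psi$ be piecewise affine. Then $F$ has a linear extension. It has a P-extension in each of the following cases.*

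(i) *$F$ is piecewise P, and $\Psi$ depends on one linear form, or takes its values on a line, or is a sum of maps that each depend on one coordinate.*

(ii) *$F$ is piecewise P, and $\Psi(z)=a+\varphi(C_0z+d)$, where $C_0\in R^{2\times n}$ has rank two and $R^2$ is divided into at most four sectors of angle less than $\pi$, on each of which $\varphi$ is linear.*

(iii) *Condition* (10) *holds in the maximum norm.*

*Proof* A *model* of a map $\varphi:R^k\to R^m$ is a representation

$$\varphi(\xi)=E\xi+Gy+a,\qquad y\text{ solves }\mathrm{LCP}(W,H\xi+b),$$

with a P-matrix $W$. For an index set $\alpha$, set $y_i=0$ for $i\notin\alpha$ and $(Wy+H\xi+b)_i=0$ for $i\in\alpha$. This makes $E\xi+Gy+a$ an affine function of $\xi$. We call the model *faithful* if, for every $\alpha$, the matrix of this function is a slope of $\varphi$. Faithful models exist in three situations.

(a) *Let $m=1$.* Use Lemma 4 and evaluate the maxima and minima two arguments at a time, by the standard identities

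$$\max\{p,p'\}=p+(p'-p)_+,\qquad \min\{p,p'\}=p-(p-p')_+.$$

Give each positive part its own variable. Then $W$ is unit lower triangular. Each $\alpha$ selects one argument in every operation, and hence one piece of $\varphi$.

(b) *Let $k=1$.* Let $\tau_1<\dots<\tau_r$ be the breakpoints and $p_0,\dots,p_r$ the successive slopes. Put $y_1=(\xi-\tau_1)_+$ and $y_j=(y_{j-1}-\tau_j+\tau_{j-1})_+$. Then $y_j=(\xi-\tau_j)_+$, so

$$\varphi(\xi)=a+p_0\xi+\sum_j(p_j-p_{j-1})y_j .$$

Again $W$ is unit lower triangular. The set $\alpha$ yields the slope $p_j$, where $j\ge0$ is maximal with $\{1,\dots,j\}\subseteq\alpha$.

(c) *Let $\varphi$ be as in* (ii). After splitting a sector if necessary, there are four sectors, bounded by successive rays with directions $v_1,\dots,v_4$. Every $\xi$ has a unique representation

$$\xi=y_1v_1+y_2v_2+w_1v_3+w_2v_4,\qquad y,w\ge0,\quad y^Tw=0 .$$

Solving for $w$ gives an LCP that is uniquely solvable for every right-hand side, so its matrix is a P-matrix. The value $\varphi(\xi)$ is the same combination of the vectors $\varphi(v_j)$. The four sets $\alpha$ correspond to the four sectors, so the model is faithful.

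Now suppose that $\Psi(z)=a+\sum_jB_j\varphi_j(C_jz+d_j)$, where each $\varphi_j$ has a faithful model with matrix $W_j$. Substituting these models into (1) gives a linear extension. By the Schur determinant formula, every principal minor of its matrix has the form

$$\prod_j\det(W_j)_{\alpha_j}\cdot\det\Big(A+\sum_jB_jJ_jC_j\Big)_\beta,\tag{11}$$

where $J_j$ is a slope of $\varphi_j$. The decomposition $\Psi=\sum_je_j\Psi_j$ and (a) show that a linear extension always exists.

In cases (i) and (ii), use the decomposition given by the hypothesis. It has either one summand or summands in distinct coordinates. Every matrix $A+\sum_jB_jJ_jC_j$ is then a slope of $F$, so (11) is positive.

In case (iii), use $\Psi=\sum_je_j\Psi_j$. Each slope of $\Psi_j$ is a row whose absolute values sum to at most $L$. It therefore suffices to show that $A+J$ is a P-matrix whenever $\|J\|\le L$.

Suppose that $w=(A+J)z$ and $z_iw_i\le0$ for all $i$. Put $x=z-\Omega^{-1}w$ and $p=z+\Omega^{-1}w$. Then $|p|\le|x|$ and

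$$x=K(\Omega-M_1)p+K(N_1-J)(p+x).\tag{12}$$

Taking norms and using (10) gives $x=0$. Hence $p=0$ and $z=0$, as required. $\square$

## 5 Results and discussion

Theorems 11 and 12 give two exact thresholds. A piecewise P map always has a P-extension when $\Psi$ depends on one linear form, and this fails for two. Among nonlinearities that are linear on planar sectors of angle less than $\pi$, four sectors always permit a P-extension, and five need not.

Although the example is well posed, every LCP matrix that extends it loses unique solvability for some right-hand side. Positive definite matrices and $H_+$-matrices are P-matrices, so the convergence theorems of [2, 3] for these classes apply to none of its linear extensions.

The obstruction comes from the topology of the set of P-matrices. If $C_0$ has one row, the set of $X$ for which $A_0+XC_0$ is a P-matrix is convex, because all minors are affine in $X$. With two rows, the example shows that this set can contain a noncontractible loop. Indeed, successive slopes of $F$ differ by rank one, so the polygon through them consists of P-matrices. On this polygon $b^TX$ winds around $(1,1)$, a value it never takes on the set.

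The negative result has several limits.

- It concerns exact extensions in the sense of Definition 3, where $c$ stays in the original rows. It does not exclude approximation, or reductions in the sense of computational complexity.
- The example does not satisfy (10) in any absolute norm. The argument using (12) works in all such norms and would make the mean of the first three slopes of $F$ a P-matrix, contrary to Lemmas 6(ii) and 9(ii). We have not decided whether (10) implies the existence of a P-extension for every absolute norm.
- We do not claim that 44 variables or three nonlinear components are minimal.

## 6 Conclusions

We constructed a weakly nonlinear complementarity problem whose five affine pieces all have P-matrices, but which has no exact linear extension with a P-matrix. For piecewise affine $\Psi$, such an extension does exist under the condition of [1] in the maximum norm. For piecewise P maps it also exists when the nonlinearity depends on one linear form or has at most four planar sectors of angle less than $\pi$.
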